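# Non-Linearity Costs Rounds, Not Samples, in Top-$K$ Subset Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many plays are needed to find the best $K$ of $N$ arms when each play returns only an unknown non-linear function of the rewards of $K$ chosen arms. The DART algorithm solves this problem with confidence intervals set for the largest possible variance, and its authors suggest adapting to the true variance. We determine how much this can gain, and we prove that the gain has a price.

Let $K=N/2$, and let $s$ be the ratio of the noise level to the reward margin. For linear rewards, $\tilde\Theta(N+s^2)$ plays are necessary and sufficient, and all of them can be chosen in advance. For order-preserving bi-Lipschitz rewards with any fixed constant $U>1$, one round of plays needs $\tilde\Theta(Ns^2)$, two rounds need $\tilde\Theta(Ns+s^2)$, and $r\ge2$ rounds need $\tilde\Omega(sN^{1/2+2^{1-r}})$. At $s^2=N$, matching the linear rate therefore takes at least $(1-o(1))\log_2\log_2N$ rounds, even when the noise level and margin are known. With unlimited rounds, we attain the linear rate without any Lipschitz assumption.

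## 1 Introduction

We consider an agent that must identify the best $K$ of $N$ items by testing subsets of size $K$. A storage system may time requests sent to groups of servers, and a retailer may measure the revenue of bundles. Each test returns one number. Tests are often scheduled in batches, so both the number of tests and the number of batches matter.

For linear rewards, the classical remedy for noise is to vary many items at once. Each measurement then carries information about every item, and linear algebra separates their effects. Agarwal, Aggarwal, Quinn and Umrawal (2021) extend this idea to non-linear rewards. Their algorithm, DART, plays random subsets and scores each arm by the average reward of the subsets containing it.

DART's sampling schedule does not depend on the noise, and Section 7.4 of that paper proposes a variance-aware version as future work. Smaller confidence intervals do not settle the matter, because random subsets create variance of their own. Under a linear model this variance can be regressed out. We show that an arbitrarily small constant amount of non-linearity prevents this. The agent has to find the influential arms and hold them fixed before it can measure the weaker ones, and it has to do so repeatedly.

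Our contributions are as follows.

1. We prove lower bounds for every number $r$ of rounds and every bi-Lipschitz constant $U>1$. At $s^2=N$, an $r$-round agent needs $\tilde\Omega(N^{1+2^{1-r}})$ plays, whereas $\tilde O(N)$ plays in one round suffice when $U=1$.
2. We give an $r$-round accept–reject algorithm using $\tilde O(s^2+Ns^{2/r})$ plays. It matches the lower bounds for one and two rounds, for every $s$.
3. For every $K\le N/2$, we give a fully adaptive algorithm using $\tilde O(N+Ns^2/K)$ plays with no Lipschitz assumption. For $K=N/2$ this is optimal even for linear rewards.

The lower bounds are for $K=N/2$. They concern identification, the subject of Section 6.1 of the DART paper, and not cumulative regret. For $r\ge3$ our upper and lower bounds do not match in general.

## 2 Related Works

Rejwan and Mansour (2020) treat sums of independent arm rewards with Hadamard designs, in the tradition of Hotelling (1944). In our notation their sample bound has leading term $\tilde O(Ns^2/K)$. Their lower bound is also for linear rewards. For non-linear rewards, Agarwal et al. (2022) sort and merge arms, and Wagde and Saha (2025) reduce the problem to pairwise preferences under sub-Gaussian noise. Comparing one pair at a time costs order $Ns^2$ plays, which Theorem 5 improves by a factor of $\min\{K,s^2\}$, up to logarithms. DART's stated bound is $\tilde O(U^2K^2/\Delta^2)$ epochs for arm gap $\Delta$, whatever the noise. We know of no earlier lower bound in this model that separates linear from non-linear rewards by the number of rounds.

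Limited adaptivity is well studied when arms are played singly. With a known gap, extra rounds save only a logarithmic factor in the worst case (Agarwal, Agarwal, Assadi and Khanna, 2017). Polynomial trade-offs appear when the agent must adapt to unknown gaps (Tao, Zhang and Zhou, 2019). Ours hold for worst-case complexity with a known margin. A $\log\log N$ barrier also occurs in parallel comparison problems (Valiant, 1975), and adaptivity helps in testing unateness (Baleshzar et al., 2017).

Our proofs use several existing ideas. Round elimination comes from communication complexity (Miltersen et al., 1998). The hard rewards combine the hierarchical piecewise-linear basis on the Freudenthal triangulation with additive coupling layers (Dinh, Krueger and Bengio, 2015). Lemma 9 uses the Fourier method for small-ball estimates (Halász, 1977). Algorithm 2 moves Fourier weight to degree one by random restrictions, as in Bourgain (2002) and Eldan et al. (2022).

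**Table 1.** Plays for $K=N/2$, up to logarithmic factors.

| Rewards | Rounds | Lower bound | Upper bound |
|---|---|---|---|
| Linear | any $r\ge1$ | $N+s^2$ | $N+s^2$ |
| Fixed $U>1$ | 1 | $Ns^2$ | $Ns^2$ |
| Fixed $U>1$ | 2 | $Ns+s^2$ | $Ns+s^2$ |
| Fixed $U>1$ | $r\ge3$ | $N+s^2+sN^{1/2+2^{1-r}}$ | $s^2+Ns^{2/r}$ |
| Margin only | unlimited | $N+s^2$ | $N+s^2$ |

## 3 Problem Formulation

Arm $i\in[N]$ has a random reward $X_i\in[0,1]$ with mean $\theta_i$. An action is a $K$-subset $a$ of the arms, where $K\le N/2$. Playing it returns an independent copy of $Y_a=f((X_i)_{i\in a})\in[0,1]$, where $f$ is unknown and symmetric. Write $\mu(a)=\mathbb EY_a$. In expressions such as $\mu(S+i)-\mu(S+j)$, the set $S$ consists of $K-1$ arms other than $i$ and $j$.

**Assumption 1 (Margin and noise).** There is an action $a^*$ such that
$$\mu(S+i)-\mu(S+j)\ge\gamma\qquad\text{for all } i\in a^*,\ j\notin a^*\text{ and } S.$$
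Also $\operatorname{Var}Y_a\le\sigma^2$ for all $a$. We put $s=\sigma/\gamma$ and assume $s\ge1$.

**Assumption 2 ($U$-regularity).** Whenever $\theta_i\ge\theta_j$, for all $S$,
$$(\theta_i-\theta_j)/U\le\mu(S+i)-\mu(S+j)\le U(\theta_i-\theta_j).$$

Assumption 2 collects the properties used in the analysis of DART: its ordering assumption, its upper Lipschitz bound, and its Corollary 1. When $U=1$, it says that $\mu(a)$ is a constant plus $\sum_{i\in a}\theta_i$. The DART paper states its lower Lipschitz bound for all pairs of actions, but uses it only for single swaps. The all-pairs form fails even for linear rewards if four distinct means satisfy $\theta_1+\theta_4=\theta_2+\theta_3$. We return to it at the end of Appendix B.

The agent knows $N,K,U,\sigma,\gamma$ and may randomize. In each *round* it chooses a list of actions and then observes their rewards. Let $Q_r(N,s,U)$ be the least $Q$ such that, for every $\gamma$, some agent with at most $r$ rounds and $Q$ plays outputs $a^*$ with probability at least $2/3$ on every instance with $K=N/2$ satisfying both assumptions.

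Logarithms are to base two. The letters $c,C$ denote positive absolute constants, and tildes hide powers of $\log(Ns)$.

## 4 Lower Bound on Top-$K$ Subset Identification in Few Rounds

We begin with the linear benchmark. Its proof uses standard arguments and appears in Appendix A.

**Proposition 1.** $c(s^2+N/\log N)\le Q_\infty(N,s,1)\le Q_1(N,s,1)\le C(s^2+N\log N)\log N$.

Our main result shows that the upper bound fails for every $U>1$.

**Theorem 2.** Let $1<U\le2$ and $P=\big(C\log(Ns)/(U-1)\big)^C$, with $C$ a sufficiently large absolute constant. Then
$$Q_1(N,s,U)\ge\frac{Ns^2}{P^6},\qquad Q_r(N,s,U)\ge\frac{s\,N^{1/2+2^{1-r}}}{P^6}\quad\text{for every } r\ge2 .$$
This holds even when the arms are independent.

*Proof (Outline).* Half of the arms are heavy. Changing any of them shifts the reward by a large unknown amount. In the first round, the agent can therefore compare only actions that differ in logarithmically many arms.

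The other arms lie on $r$ hidden levels of decreasing strength. A random Lipschitz function of the contribution of level $j$ is added to the contributions of all deeper levels. Two actions that differ in many arms almost always differ substantially on level $j$, and this random function then conceals their deeper difference. The exceptions lie near a subspace of small dimension.

One round can thus be simulated without learning the deeper levels, at a controlled loss in success probability. After $r$ simulations we obtain a player who guesses many independent signs with no information. Appendices B–E give the complete proof. ∎

## 5 Proposed Algorithms

Both algorithms estimate expectations by the median of means. For a variable of variance at most $v$, this gives error at most $\varepsilon$ with probability $1-\delta$ from $O((1+v/\varepsilon^2)\log(1/\delta))$ samples.

The first algorithm follows DART's accept–reject scheme. Settled arms are held fixed within each round, so the variance created by the design falls from round to round.

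**Algorithm 1 ($r$ rounds, $K=N/2$).** All arms start active. In round $e=1,\dots,r$, let $n$ be the number of active arms and let $k$ be $K$ minus the number of accepted arms. If $k\in\{0,n\}$, the answer is determined. Otherwise put $\varepsilon_e=\sigma s^{-e/r}/3$ and do the following.

1. For all active $i\ne j$, compute an estimate $\hat d_{ij}$, accurate to $\varepsilon_e$, of an average $d_{ij}$ of the differences $\mu(S+i)-\mu(S+j)$.
   - If $e=1$, split the arms into four groups of size at most $\lceil K/2\rceil$. For every two groups, fix a set $S$ disjoint from both. Estimate $\mu(S+i)$ to accuracy $\varepsilon_1/2$ for each $i$ in those groups, and take differences.
   - If $e>1$, let $b=\lfloor n/2\rfloor$ and fix $K-b$ inactive arms. Play them together with a uniformly random $b$-set $B$ of active arms, obtaining $Y$. Let $Y'$ be an independent repetition. Estimate the mean of $(Y-Y')(1_{i\in B}-1_{j\in B})/\rho$, where $\rho=b(n-b)/(n(n-1))$. All pairs share the same plays.
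2. Say that $i$ *beats* $j$ if $\hat d_{ij}>\varepsilon_e$. Accept each arm that beats at least $n-k$ active arms. Reject each arm beaten by at least $k$ active arms.

The second algorithm compares $n\le K$ disjoint pairs of arms simultaneously. A pair is *mixed* if exactly one of its arms is in $a^*$, and only mixed pairs need correct answers.

Fix $K-n$ arms outside the pairs. A point $x\in\{\pm1\}^n$ selects one arm from each pair and so defines an action. Let $g(x)$ be its mean reward. For a threshold $\tau$, a subcube $\mathcal C$ and a free coordinate $i$ of $\mathcal C$, put
$$h(x)=\arctan\frac{g(x)-\tau}{5\sigma},\qquad \hat h_{\mathcal C}(i)=\mathbb E_{x\in\mathcal C}[h(x)x_i].$$
The procedure $\mathrm{Test}(\mathcal C,\varepsilon)$ estimates all these coefficients to accuracy $\varepsilon$. It *decides* each coordinate whose estimate exceeds $\varepsilon$ in absolute value, in favor of the sign of the estimate. A *pilot* at $x$ is the median of $O(\log(Ns))$ plays of $x$.

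**Algorithm 2 (Simultaneous comparisons).** Put $\ell=\lceil\log 2n\rceil$. Repeat the following stage until all coordinates are decided.

1. Let $\mathcal C$ be the subcube obtained by fixing the decided coordinates. Set $\tau$ to the median of pilots at $O(\log(Ns))$ random points of $\mathcal C$.
2. Take pilots at as many fresh random points. If at least half are within $10\sigma$ of $\tau$, run $\mathrm{Test}(\mathcal C,c/s)$, decide the remaining coordinates arbitrarily, and stop.
3. Otherwise, for $k=1,2,4,\dots$, repeat the following $O(\ell\log(Ns))$ times. Draw $p$ uniformly from $\{2^{-1},\dots,2^{-\ell}\}$. Keep each free coordinate of $\mathcal C$ free with probability $p$, and fix the others uniformly at random. Run Test on this subcube with accuracy $c/(\ell\sqrt k)$. End the stage after the first $k$ for which the stage has decided at least $k$ coordinates.

## 6 Sample Complexity Analysis

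### 6.1 A fixed number of rounds

**Theorem 3.** $Q_r(N,s,U)\le Cr\log(Nr)\,(s^2+U^4Ns^{2/r})$.

*Proof.* Give each estimate failure probability $1/(CN^2r)$, and suppose that all are accurate. If $i$ beats $j$, then $d_{ij}>0$ and hence $\theta_i>\theta_j$. So every acceptance and rejection is correct.

An arm of $a^*$ that survives round $e$ fails to beat some active arm outside $a^*$. Their means therefore differ by at most $2U\varepsilon_e$. The symmetric statement holds for survivors outside $a^*$. Thus all surviving means are within $2U\varepsilon_e$ of the $K$th largest mean. No arm survives round $r$, because $2\varepsilon_r<\gamma$.

Round 1 uses $O(Ns^{2/r}\log(Nr))$ plays. In a later round, enough inactive arms exist because $N-n\ge K-b$. Pairing sets by the swap $i\leftrightarrow j$ shows that the statistic's mean is an average of the required differences.

Swapping two active arms changes $\mu$ by at most $4U^2\varepsilon_{e-1}$. Revealing the elements of $B$ one at a time gives a martingale with increments bounded by this amount. Hence $\operatorname{Var}Y\le\sigma^2+16NU^4\varepsilon_{e-1}^2$. Since $\rho\ge1/4$, the statistic has variance at most $32\operatorname{Var}Y$. Dividing by $\varepsilon_e^2$ gives the claimed cost per round. ∎

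### 6.2 Unlimited rounds without a Lipschitz assumption

The noise distribution may depend on the action, so applying $\arctan$ directly to a reward could bias the comparison. The next lemma avoids this.

**Lemma 4.** $\mathrm{Test}(\mathcal C,\varepsilon)$ can be implemented with failure probability $\delta$ using $\varepsilon^{-2}\operatorname{polylog}(N/(\varepsilon\delta))$ plays.

*Proof.* Let $\psi(u)=\arctan((u-\tau)/(5\sigma))$. Then $|\psi^{(k)}|/k!\le(5\sigma)^{-k}$ for $k\ge1$. By Chebyshev's inequality, the median $Y_0$ of $O(\log(1/\delta'))$ plays of $x$ is within $2\sigma$ of $g(x)$ with probability $1-\delta'$. We may replace each such median by its law conditioned on this event, at a cost of $\delta'$ in total variation. With further plays $Y_1,\dots,Y_d$ of $x$, put
$$Z=\sum_{k=0}^d\frac{\psi^{(k)}(Y_0)}{k!}\prod_{t=1}^k(Y_t-Y_0).$$
Taylor's theorem gives $|\mathbb EZ-h(x)|\le(2/5)^{d+1}$. Also $(\mathbb EZ^2)^{1/2}\le\pi/2+\sum_{k\ge1}5^{-k/2}<3$. Take $d=O(\log(1/\varepsilon))$ and $\delta'$ polynomially small in $\varepsilon\delta/N$. Draw $x$ uniformly from $\mathcal C$, and apply the median of means to $Zx_i$ for all free $i$. ∎

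**Theorem 5.** Under Assumption 1 alone, for every $K\le N/2$, the action $a^*$ can be found with probability $2/3$ using $\tilde O(N+Ns^2/K)$ plays.

*Proof.* We show that Algorithm 2 answers all mixed pairs correctly with $\tilde O(n+s^2)$ plays. Each random step below can be given failure probability $(CNs)^{-C}$, so we assume that none fails. The agent stops if it exceeds its budget.

For a mixed pair $i$, the function $h$ increases toward the arm in $a^*$ along every edge in direction $i$. Every decision that Test makes on a mixed pair is therefore correct. For uniform $x\in\mathcal C$, step 1 ensures
$$\Pr(g\le\tau+2\sigma)\ge0.4,\qquad\Pr(g\ge\tau-2\sigma)\ge0.4 .$$

Suppose that the condition in step 2 holds. Then $\Pr(|g-\tau|\le12\sigma)\ge1/4$. Along an edge in a mixed direction with an endpoint in this event, $g$ changes by at least $\gamma$, so $h$ changes by $\Omega(1/s)$. Hence $|\hat h_{\mathcal C}(i)|=\Omega(1/s)$ for every free mixed $i$. Test decides all of them at cost $\tilde O(s^2)$.

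Otherwise $\Pr(|g-\tau|\ge8\sigma)\ge1/4$. Together with the display, this gives $\operatorname{Var}_{\mathcal C}h=\Omega(1)$. Let $W$ be the sum of the squared degree-one coefficients of $h$ on the random subcube of step 3. Expanding $h$ in the Fourier basis of $\mathcal C$ gives
$$\mathbb E[W\mid p]=\sum_{I\ne\emptyset}\hat h_{\mathcal C}(I)^2\,|I|p(1-p)^{|I|-1}.$$
For each $I$, some allowed $p$ has $1/4<p|I|\le1/2$, which makes the multiplier at least $1/8$. So $\mathbb EW=\Omega(1/\ell)$. Since $W\le\pi^2/4$, we have $W=\Omega(1/\ell)$ with probability $\Omega(1/\ell)$.

On that event, sort the squared coefficients and sum them in dyadic blocks. For some power of two $k\le n$, at least $k$ of them are $\Omega(1/(k\ell^2))$. There are at most $\ell$ choices of $k$, so one fixed $k$ works with probability $\Omega(1/\ell^2)$. We can improve this to $\Omega(1/\ell)$ or compensate for it, and the simplest course is to compensate: run the repetitions of step 3 a further $\ell$ times over, which costs one logarithmic factor. The stage then ends at or before this $k$. A stage ending at $k$ costs $\tilde O(k)$ and decides at least $k$ coordinates. All stages of this kind together cost $\tilde O(n)$.

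Finally, run Batcher's (1968) sorting network, which has $O(\log^2N)$ layers of disjoint comparisons. Each layer needs at most $\lceil N/2K\rceil$ calls to Algorithm 2. All answers agree with the binary key $1_{i\in a^*}$, with ties broken arbitrarily. The network thus places $a^*$ in its top $K$ positions. ∎

**Corollary 6.** Fix $U>1$. Then
$$Q_1=\tilde\Theta(Ns^2),\qquad Q_2=\tilde\Theta(Ns+s^2),\qquad Q_\infty=\tilde\Theta(N+s^2).$$
Moreover, $Q_3=\tilde O(s^2)$ if and only if $s^2=\tilde\Omega(N^{3/2})$. At $s^2=N$, using $\tilde O(N)$ plays requires $\log\log N-\log\log\log N-O(1)$ rounds, and $O(\log N)$ rounds suffice.

*Proof.* Combine Proposition 1 with Theorems 2, 3 and 5, noting that $Q_r$ is non-decreasing in $U$. For the last lower bound, Theorem 2 forces $N^{2^{1-r}}\le(\log N)^{O(1)}$. ∎

## 7 Conclusion

A variance-aware algorithm for non-linear top-$K$ identification can match the sample complexity of the linear problem. For $K=N/2$, it cannot do so in any fixed number of rounds, even when the bi-Lipschitz constant is arbitrarily close to one. We determined the cost of one and two rounds up to logarithmic factors. The exact cost of $r\ge3$ rounds remains open, as do matching round lower bounds for $K\ll N$.

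## Appendix A. Proof of Proposition 1

For the upper bound, let $x_a=2\mathbf 1_a-\mathbf 1$. Playing $a$ and its complement gives an unbiased estimate of $\langle\theta,x_a\rangle$ with variance at most $2\sigma^2$. For uniform $a$, we have $\|x_a\|^2=N$ and $\mathbb Ex_ax_a^\top\succeq I$ on $\mathbf 1^\perp$. By the matrix Chernoff bound (Tropp, 2012), $m$ independent draws satisfy $\sum x_ax_a^\top\succeq mI/2$ on that space, except with probability $Ne^{-m/(8N)}$.

Fix such a list with $m=\lceil C(N\log N+s^2)\rceil$. Least squares estimates each $\theta_i-\theta_j$ without bias and with variance at most $8\sigma^2/m$. Majority votes over $O(\log N)$ repetitions then compare all mixed pairs correctly, which determines $a^*$.

For the lower bound, take $\theta_i=\pm\gamma/2$ with a uniformly random positive half, and add $\mathcal N(0,\sigma^2)$ noise to $\sum_{i\in a}\theta_i$. Two instances differing by one swap have divergence at most $Q/(2s^2)$, so Pinsker's inequality gives $Q\ge cs^2$. Each play carries at most $\frac12\log(1+N^2)$ bits, so Fano's inequality gives $Q\ge cN/\log N$. Clipping the noise symmetrically and far enough out changes the success probability by an arbitrarily small amount. The instances can then be rescaled and realized as in Lemma 7. ∎

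## Appendix B. The Hard Instances

### B.1 Parameters

Let $Q=\lfloor Ns^2/P^5\rfloor$ if $r=1$, and $Q=\lfloor sN^{1/2+2^{1-r}}/P^5\rfloor$ otherwise. Proposition 1 already implies Theorem 2 in three cases: $Q<N$; $r=1$ and $N<P^5$; or $r\ge2$ and $s^2\ge N^{1+2^{2-r}}$. We exclude these cases and show that $Q$ plays do not suffice.

For $r\ge2$ we now have $N\le Q\le N^{1+2^{2-r}}/P^5$, and so $N^{2^{2-r}}\ge P^5$. In all remaining cases $N\ge P^5$. Put
$$L=\lceil20\log(Ns)\rceil,\quad J=50L^2,\quad D=rJ,\quad \eta=\frac{U-1}{32\,rJ^2D(L+1)}.$$
Then $2^L\ge(NQ)^{10}$ and $2^r\le L$. We choose the constant in $P$ so that $\sqrt P$ exceeds every fixed polynomial in $L$ and $1/\eta$ that occurs below.

Let $\alpha_1=P^3Q/N$. For $r\ge2$, let
$$\alpha_j=P^3QN^{-2^{1-j}}\quad(j<r),\qquad\alpha_r=P^3Q\,\alpha_{r-1}/N.$$
Put $\Delta_j=\alpha_j^{-1/2}$, $m_j=\lfloor\alpha_j/P\rfloor$ for $j<r$, and $m_r=\lfloor N/P\rfloor$. Substitution gives $\Delta_1\le1$, $\Delta_{j+1}\le\Delta_j/4$, $m_j\ge P$, and
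$$s\Delta_r\ge P,\qquad m_j+Q\alpha_j/\alpha_{j+1}\le4m_{j+1}/P^2\quad(j<r).\tag{1}$$
For the second inequality, each summand is at most $\alpha_{j+1}/P^3$ when $j\le r-2$, and at most $N/P^3$ when $j=r-1$.

### B.2 Random masks

Let $u$ be uniform on $[0,1)$, and let $\beta_0,\dots,\beta_{L-1}$ be independent fair bits. For $x\in\mathbb R^J$, define coordinatewise
$$z_0(x)=\lfloor x+u\mathbf 1\rfloor,\qquad z_{\ell+1}(x)=\lfloor(z_\ell(x)+\beta_\ell\mathbf 1)/2\rfloor .$$
By induction, $z_\ell(x)=\lfloor2^{-\ell}x+u_\ell\mathbf 1\rfloor$ with $u_\ell$ uniform on $[0,1)$.

A *cell* is a pair $(\ell,z)$ with $0\le\ell\le L$ and $z\in\mathbb Z^J$. For $\ell<L$, its *parents* are $(\ell+1,\lfloor(z+\beta\mathbf 1)/2\rfloor)$ for $\beta=0,1$. A point $x$ *touches* $(\ell,z)$ if $\Pr(z_\ell(x)=z)>0$. The formulas give four facts.

- A point touches at most $J+1$ cells at each scale $\ell$.
- A point that touches a cell also touches its parents.
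- Two points touching a common cell of scale $\ell$ are within $2^{\ell+1}$ in $\|\cdot\|_\infty$.
- $\Pr(z_\ell(x)\ne z_\ell(x'))\le2^{-\ell}\|x-x'\|_1$.

For each $j<r$, *table* $j$ assigns to every cell an independent standard Gaussian vector $\xi^j_\ell(z)\in\mathbb R^{(r-j)J}$. Define the mask
$$W_j(x)=\eta\sum_{\ell=0}^L2^\ell\,\mathbb E_{u,\beta}\big[\xi^j_\ell(z_\ell(x))\big].$$
Let $w\in\mathbb R^J$ have entries $w_c=1+c/J$. When a vector has several blocks of length $J$, we repeat $w$ in each block. Define $F_j:\mathbb R^{(r-j+1)J}\to\mathbb R$ by
$$F_r(x)=\langle w,x\rangle,\qquad F_j(x,y)=\langle w,x\rangle+F_{j+1}\big(y+W_j(x)\big),\tag{2}$$
where $x$ is the first block.

### B.3 Arms and rewards

Each arm independently receives a uniform sign $\epsilon_i$ and is *heavy* with probability $1/2$. Let $H$ be the set of heavy arms.

- A heavy arm has $\theta_i=\epsilon_i\,iP2^L$ and $A_i=0\in\mathbb R^D$.
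- A *light* arm receives a uniform level $j\in[r]$ and color $c\in[J]$. It has $A_i=\epsilon_i\Delta_je_{(j,c)}$ and $\theta_i=\langle w,A_i\rangle$. Its sign, level and color form its *label*.

Let $A$ be the matrix with columns $A_i$. For each $S\subseteq H$, draw $\Xi(S)$ independently and uniformly from $[-2^L,2^L]^D$. All these choices, and the tables, are made once. In the *ideal experiment*, playing $a$ returns
$$\sum_{i\in a\cap H}\theta_i+F_1\big(A\mathbf 1_a+\Xi(a\cap H)+\zeta\big),\tag{3}$$
where $\zeta\in\mathbb R^D$ is a fresh standard Gaussian vector.

**Lemma 7.** If $Q_r(N,s,U)\le Q$, then some agent with $r$ rounds and $Q$ plays guesses all $N$ signs in the ideal experiment with probability at least $0.6/(N+1)$.

*Proof.* With probability at least $1/(N+1)$, exactly $K$ signs are positive. There are at most $2^{2LJ}$ scalar table entries with $\|z\|_\infty\le2^{L+2}$. Independently of the signs, with probability at least $0.99$ they all have absolute value at most $J$. Assume both events. Clip each coordinate of $\zeta$ to $[-L,L]$, which alters a run of $Q$ plays with probability at most $0.01$. We show that (3) is now a valid instance after rescaling.

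The argument of $F_1$ has sup norm at most $2\cdot2^L$, and each mask adds at most $\eta2^{L+1}J\le2^L/r$. So only the bounded entries are used. On the points that occur, the fourth fact in B.2 makes each $W_j$ Lipschitz in $\|\cdot\|_1$ with constant
$$\kappa=2\eta(L+1)DJ=(U-1)/(16rJ).$$
Induction in (2) shows that $F_1(y)-\langle w,y\rangle$ is $2r\kappa$-Lipschitz. In particular, $F_1$ is $3$-Lipschitz.

Any two light arms satisfy $\|A_i-A_{i'}\|_1\le2J|\theta_i-\theta_{i'}|$. For fixed $\zeta$, swapping them thus changes (3) by $\theta_i-\theta_{i'}$, up to relative error $(U-1)/4$. If either arm is heavy, the absolute error is at most $16D2^L$ while $|\theta_i-\theta_{i'}|\ge P2^L/2$, so the same relative bound holds. Averaging over $\zeta$ proves $U$-regularity.

The positive arms form $a^*$, with margin at least $\frac32\Delta_r$. The standard deviation of a reward is at most $6LD<P\le s\Delta_r$. So Assumption 1 holds with $\gamma=\Delta_r$ and $\sigma=s\gamma$.

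Apply $y\mapsto\frac12+\lambda y$ to the rewards and arm means, with $\lambda>0$ small and depending only on the parameters. This puts them in $[\frac14,\frac34]$ and preserves $s$ and $U$.

It remains to define the arms and $f$. Let $X_i=\theta_i\pm\varepsilon(i+v_i)$, with independent fair signs and independent $v_i$ uniform on $[0,1)$. For small $\varepsilon$, the supports are disjoint. A symmetric function $f$ can therefore recover $a$, generate $\zeta$ from $\sum_{i\in a}v_i\bmod1$, and output the rescaled reward.

The assumed agent succeeds on each such instance with probability $2/3$. Extend it arbitrarily to observations outside $[0,1]$, keeping its limits on rounds and plays. The claim follows. ∎

*Remark.* With a tiny probability, let $f$ instead output $K^{-1}\sum_{i\in a}\varphi(\theta_i)$ for a generic $[0,1]$-valued function $\varphi$. All the estimates above have enough slack to survive this change. Actions with different multisets of means then have different expected rewards. The hard instances can thus also satisfy the all-pairs assumption of the DART paper with some finite constant. We do not claim that this constant is close to one.

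## Appendix C. Eliminating the First Round

We pass to games that give the player more freedom.

**Game $j$, for $1\le j\le r$.** There are $n\le N$ arms with independent uniform labels on levels $j,\dots,r$. They define a matrix $A$ with blocks $j,\dots,r$. Tables $j,\dots,r-1$ are random and hidden.

The player first makes *probes*, which are adaptively chosen exact evaluations of $F_j$. It then has $r-j$ rounds of *queries*. A query is a pair $(v,o)$ with $v\in\mathbb R^n$, $\|v\|_\infty\le2^j$, and an arbitrary offset $o$. It returns $F_j(Av+o+\zeta)$ with fresh standard Gaussian $\zeta$.

At most $Q$ probes and queries are allowed in total. The player wins by guessing all $n$ signs. Let $\omega_j(n)$ be the supremum of its winning probability. Probes do not involve the labels, so $\omega_r(n)=2^{-n}$.

**Lemma 8.** An agent with $r$ rounds and $Q$ plays guesses all signs in the ideal experiment with probability at most $N^{-2}+\max_{N/10\le n\le N}\omega_1(n)$.

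*Proof.* Fix the agent's coins, and hence its first-round actions $a_t$. Group them by $a_t\cap H$, and choose a leader $a(S)$ in the group with pattern $S$. For unused patterns put $a(S)=\emptyset$. Let $g_t=\mathbf 1_{a_t}-\mathbf 1_{a(a_t\cap H)}$. Except with probability $Q^22^{-L}$, every $g_t$ has at most $L$ nonzero entries. Fix such a set $H$ and the heavy signs.

Put $\tilde\Xi(S)=\Xi(S)+A\mathbf 1_{a(S)}$. At a cost of $QN2^{-L}$ in total variation, we may take the $\tilde\Xi(S)$ to be independent, uniform on the original cube, and independent of the labels. The first-round arguments of $F_1$ are then $\tilde\Xi(a_t\cap H)+\tilde\zeta_t$, where $\tilde\zeta_t=Ag_t+\zeta_t$.

We generate the $\tilde\zeta_t$ from separate observations of the arms. Let $G$ have columns $g_t$, and let $n_i$ count the nonzero entries in its row $i$. Then $\sum_in_i\le LQ$. By Cauchy–Schwarz, $GG^\top\preceq\Sigma:=L\operatorname{diag}(n_i)$. Let $B$ have columns $B_i=\sqrt{Ln_i}\,A_i+\mathcal N(0,I)$, with independent noises. Omitting arms with $n_i=0$, the matrix $B\Sigma^{-1/2}G$ equals $AG$ plus Gaussian noise with row covariance $G^\top\Sigma^{-1}G\preceq I$. Adding independent Gaussian noise produces exactly the law of $(\tilde\zeta_t)$.

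Call a light arm *eligible* if $n_i\le8LQ/N$. For such an arm, the mean of $B_i$ has norm at most $L\sqrt{8/P^3}\le1/(4D)$. Each of its $2D$ possible laws is therefore within $1/(4D)$ of $\mathcal N(0,I)$ in total variation. These laws share a common component of mass $1/2$. We can thus generate $B_i$ by tossing a fair coin and, on heads, sampling without looking at the label. Call these arms *erased*.

At most $N/8$ arms have $n_i>8LQ/N$. By Chernoff bounds for the number of light arms and for the coins, at least $N/10$ arms are erased, except with probability $2e^{-cN}$.

Condition on the erased set, all other labels, $\tilde\Xi$ and $(\tilde\zeta_t)$. The erased labels and the tables retain their original joint law. Each first-round reward is obtained by one probe. A later play $a$ is obtained by a query whose vector is $\mathbf 1_a-\mathbf 1_{a(a\cap H)}$ restricted to the erased arms, with known terms placed in the offset. This defines a player for Game 1. The exceptional probabilities sum to at most $N^{-2}$. ∎

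## Appendix D. Eliminating a Later Round

Put $R=2\sqrt D$. The next lemma shows that a level is very unlikely to cancel in many independent directions.

**Lemma 9.** Let $X$ be a $J\times n$ matrix with independent columns, where $n\le N$. Each column equals each of the vectors $\pm e_c$ with probability $\rho/2$ and is zero otherwise, with $1/D\le\rho\le1/(2J)$. Let $T$ be a fixed $n\times m$ matrix with $m\ge P$. Suppose that its rows have Euclidean norm at most one, and that each column is at distance at least $R$ from the span of the earlier columns. Then, for every fixed matrix $O$,
$$\Pr\big(\|XT+O\|_F^2\le m\big)\le e^{-2mL}.$$

*Proof.* The singular values of $T$ are at most $\sqrt N$, and their product is at least $R^m$. If $k$ of them are at least $R/2$, then $R^m\le N^{k/2}(R/2)^m$. Hence $k\ge m/L$.

The singular value decomposition gives an $m\times k$ matrix $\Lambda$ with $\|\Lambda\|_{\rm op}\le1$ such that $T'=T\Lambda$ has orthogonal columns of norm $\sqrt D$. Its rows $T'_i$ have norm at most one. The event in question implies $\|XT'+O\Lambda\|_F^2\le m$.

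Let $g,g_1,\dots,g_J$ be independent standard Gaussian vectors in $\mathbb R^k$, and put $\Phi(g)=\sum_i(1-\cos\langle T_i',g\rangle)$. Writing the Gaussian function as a characteristic function gives
$$\mathbb E\,e^{-\|XT'+O\Lambda\|_F^2/2}\le\mathbb E\prod_i\Big(1-\rho\sum_{c=1}^J\big(1-\cos\langle T'_i,g_c\rangle\big)\Big)\le\big(\mathbb Ee^{-\rho\Phi(g)}\big)^J.$$
Each factor in the product is non-negative because $2\rho J\le1$.

We have $\mathbb E\Phi=\sum_i(1-e^{-\|T'_i\|^2/2})\ge kD/3$. The function $\sqrt\Phi=\sqrt2\,\|\sin(T'g/2)\|_2$ is $\sqrt{D/2}$-Lipschitz. The Gaussian Poincaré inequality gives $(\mathbb E\sqrt\Phi)^2\ge kD/3-D/2\ge kD/4$. Gaussian concentration then gives $\Pr(\Phi\le kD/16)\le e^{-k/16}$.

Therefore $\mathbb Ee^{-\rho\Phi}\le2e^{-k/16}\le e^{-k/20}$. By Markov's inequality, the required probability is at most $e^{m/2-Jm/(20L)}\le e^{-2mL}$. ∎

**Lemma 10.** Let $j<r$ and $n'\sim\operatorname{Bin}\big(n,\frac{r-j}{r-j+1}\big)$. Then
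$$\omega_j(n)\le2e^{-m_j}+\exp\big(P(m_j+Q\alpha_j/\alpha_{j+1})\big)\sqrt{\mathbb E\,\omega_{j+1}(n')}.$$

*Proof.* Fix a player for Game $j$, and write $m=m_j$, $W=W_j$ and $\xi=\xi^j$. Split $A$ into its first block $\Delta_jX$ and the remaining blocks $A'$. Primes on offsets and noises also denote the remaining blocks. The matrix $X$ has the law in Lemma 9.

Number the probes and then the first-round queries by $t=1,2,\dots$, and set $v_t=0$ for probes. Let $x_t$ be the first block of the $t$th argument of $F_j$. Then $x_t=\Delta_jXv_t+q_t$, where the entire family $(v_t,q_t)$ is independent of the labels.

*Step 1: move the deeper labels into the table.* Mark every cell touched by some $x_t$. Parents of marked cells are marked. For a marked cell, let $\hat v_\ell(z)=v_t$, where $t$ is the first index whose point touches it. Put
$$b_\ell(z)=\hat v_\ell(z)-\tfrac12\sum_{\beta=0}^1\hat v_{\ell+1}\big(\lfloor(z+\beta\mathbf 1)/2\rfloor\big),\qquad\hat v_{L+1}:=0.$$
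Set $b_\ell(z)=0$ on unmarked cells. It also vanishes on every cell touched by a probe. Define
$$\bar v(x)=\sum_{\ell=0}^L\mathbb E_{u,\beta}\,b_\ell(z_\ell(x)).$$
Since $\beta_\ell$ is independent of $z_0(x),\dots,z_\ell(x)$, this sum telescopes. It equals the expectation of $\hat v$ at the first marked cell of the chain, taken to be zero if there is none. Thus $\|\bar v(x)\|_\infty\le2^j$ for all $x$, and $\bar v(x_t)=\mathbb E\,\hat v_0(z_0(x_t))$.

Shift the table and the noises of the first-round queries:
$$\tilde\xi_\ell(z)=\xi_\ell(z)+\frac{A'b_\ell(z)}{\eta2^\ell},\qquad\tilde\zeta_t=\zeta_t'+A'\big(v_t-\bar v(x_t)\big).$$
The mask built from $\tilde\xi$ is $\tilde W=W+A'\bar v$. By (2), any query $(v,o)$ whose argument has first block $x$ is answered by
$$\langle w,x\rangle+F_{j+1}\big(A'(v-\bar v(x))+o'+\tilde W(x)+\zeta'\big).\tag{4}$$
For a first-round query, the argument of $F_{j+1}$ equals $o_t'+\tilde W(x_t)+\tilde\zeta_t$.

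Form a matrix $Y$ whose columns are the $\tilde\zeta_t$ and the entries $\tilde\xi_\ell(z)$ at marked cells that no probe touches. Then
$$Y=A'G+Z,$$
where the columns of $G$ are the vectors $v_t-\bar v(x_t)$ and $b_\ell(z)/(\eta2^\ell)$.

Let $\mathcal H$ consist of the player's coins, $X$, the deeper tables, the entries of $\xi$ touched by probes, and the first blocks of the first-round noises. It determines $G$. Given $\mathcal H$, the matrix $Z$ is standard Gaussian, because none of its entries has been read. It is independent of the deeper labels, which remain independent and uniform.

*Step 2: $G$ is close to a matrix of low rank.* Call $(t,t',\ell)$ *close* if $\|x_t-x_{t'}\|_\infty\le2^{\ell+2}$. Associate with this triple the vector
$$d=\Delta_j(v_t-v_{t'})\big/\big(2^{\ell+2}\sqrt J\big).$$
Condition on the family $(v_t,q_t)$. Closeness implies $\|Xd+o_d\|_2\le1$ for a fixed vector $o_d$. The entries of $d$ are at most $\Delta_j$ in absolute value, and $m\Delta_j^2\le1$. So any $m$ of these vectors form a matrix with row norms at most one.

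Select close triples greedily, requiring each new vector to be at distance at least $R$ from the span of the earlier ones. There are at most $Q^2(L+1)\le e^L$ triples. By Lemma 9 and a union bound, the selection reaches length $m$ with probability at most $e^{mL}e^{-2mL}\le e^{-m}$.

Outside this event, which is determined by $\mathcal H$, all vectors of close triples lie within $R$ of a subspace $V$ of dimension less than $m$. Consider the three kinds of column of $G$.

- For $\ell<L$, the vector $b_\ell(z)$ averages differences $v_t-v_{t'}$ for which $x_t$ and $x_{t'}$ touch a common cell of scale $\ell+1$. These triples $(t,t',\ell)$ are close.
- The vector $v_t-\bar v(x_t)$ averages differences belonging to close triples $(t,t',0)$.
- A column of scale $L$ has norm at most $2^j\sqrt N/(\eta2^L)\le1/\eta$.

Every column is therefore within $4R\sqrt J/(\eta\Delta_j)$ of $V$. There are at most $Q((L+1)(J+1)+1)$ columns. The singular values of $G$, in decreasing order, thus satisfy
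$$\Delta_{j+1}^2\sum_{k>m}\sigma_k(G)^2\le\Gamma:=\sqrt P\,Q\,\alpha_j/\alpha_{j+1}.\tag{5}$$

*Step 3: replace $Y$ by a matrix that ignores the deeper labels.* Fix $\mathcal H$ satisfying (5). Write $G=G_1+G_2$, where $G_1$ contains the first $2m$ terms of the singular value decomposition. Then $\Delta_{j+1}^2G_2G_2^\top$ has trace at most $\Gamma$ and operator norm at most $\Gamma/m$.

Given the deeper levels and colors, $\|A'G_2\|_F^2=\epsilon^\top M\epsilon$, where $\epsilon$ is the vector of deeper signs. The matrix $M$ is block diagonal, and its blocks are principal submatrices of $G_2G_2^\top$ multiplied by factors at most $\Delta_{j+1}^2$. It is positive semidefinite and obeys the same trace and norm bounds. For $\lambda=m/(4\Gamma)$, Gaussian linearization and $\cosh y\le e^{y^2/2}$ give
$$\mathbb Ee^{\lambda\epsilon^\top M\epsilon}\le\det(I-2\lambda M)^{-1/2}\le e^{2\lambda\Gamma}.$$
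Hence $\|A'G_2\|_F^2\le6\Gamma$, except with probability $e^{-m}$.

The matrix $A'G_1$ lies in a space of dimension at most $2mD$ determined by $G$, and its Frobenius norm is at most $P2^L$. The ball of this radius has a $1$-net $\mathcal M$ of size at most $(3P2^L)^{2mD}\le e^{Pm}$. Let $Y'$ be a uniformly random element of $\mathcal M$ plus a standard Gaussian matrix. Its law depends only on $G$.

Outside the last exceptional event, some $\nu\in\mathcal M$ satisfies $\|A'G-\nu\|_F^2\le2+12\Gamma$. Fix such labels, and let $\phi(y)\in[0,1]$ be the probability of winning when $Y=y$ and the answers are given by (4). The likelihood ratio between two standard Gaussians whose means are at distance $\delta$ has second moment $e^{\delta^2}$. By Cauchy–Schwarz,
$$(\mathbb E\phi(Y))^2\le e^{2+12\Gamma}\,\mathbb E\phi(\nu+Z)\le e^{2+12\Gamma+Pm}\,\mathbb E\phi(Y').$$
Now average over the labels and $\mathcal H$. The original player wins with probability at most
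$$2e^{-m}+e^{1+6\Gamma+Pm/2}\sqrt{\omega'},\tag{6}$$
where $\omega'$ is the winning probability when $Y'$ replaces $Y$.

*Step 4: the modified experiment is Game $j+1$.* Condition on $X$. There remain $n'$ arms with independent uniform labels on levels $j+1,\dots,r$. A player for Game $j+1$ samples table $j$ and all first blocks of noise itself. It answers each old probe with one probe of $F_{j+1}$.

It then knows $G$, so it can draw $Y'$ and form $\tilde W$ and the $\tilde\zeta_t$. It answers each old first-round query by probing $o_t'+\tilde W(x_t)+\tilde\zeta_t$. It answers later queries through (4), using the vector $v-\bar v(x)$ restricted to the remaining arms. This vector has sup norm at most $2^{j+1}$.

The new player uses $r-j-1$ rounds and at most $Q$ probes and queries. So $\omega'\le\mathbb E\,\omega_{j+1}(n')$, and (6) proves the lemma. ∎

## Appendix E. Proof of Theorem 2

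Fix $n_1$ with $N/10\le n_1\le N$. Obtain $n_{j+1}$ from $n_j$ by the binomial thinning in Lemma 10, and put $\bar\omega_j=\mathbb E\,\omega_j(n_j)$. Since $n_r\sim\operatorname{Bin}(n_1,1/r)$,
$$\bar\omega_r=\big(1-\tfrac1{2r}\big)^{n_1}\le e^{-N/(20r)}\le e^{-m_r}.$$
Suppose that $\bar\omega_{j+1}\le3e^{-m_{j+1}}$. Lemma 10, Jensen's inequality and (1) give
$$\bar\omega_j\le2e^{-m_j}+\sqrt3\,e^{-(1/2-4/P)m_{j+1}}\le3e^{-m_j}.$$
By induction, $\omega_1(n_1)\le3e^{-m_1}\le3e^{-P}\le N^{-2}$.

By Lemma 8, every agent with $r$ rounds and $Q$ plays guesses all signs with probability at most $2N^{-2}$. This is less than $0.6/(N+1)$, so Lemma 7 gives $Q_r(N,s,U)>Q$. ∎
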